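# Globally Coupled Alignment of Gaussian Trajectories: Recovery Thresholds, Running Times, and Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Summary and scope.** Two trajectories differ by an unknown linear map, an unknown monotone time warp with bounded slopes, and Gaussian noise. The first trajectory has independent standard Gaussian entries. For Hölder and piecewise-linear warps, we give an algorithm that recovers the warp from cross-time Gram blocks, without an initial alignment. The error is a bounded number of steps at every window. The required signal is minimax optimal up to a constant, at failure probability $1/T$ for $T$ windows and in the parameter range (S4).

The algorithm runs in polynomial time for Hölder exponents at most $1/2$. For larger exponents its running time is governed by an explicit quantity $H$, and we prove a low-degree lower bound that matches $H$ up to logarithmic factors. For piecewise-linear warps with at most $T^{1/2-\varepsilon}$ pieces, the exponent of the polynomial-time threshold is optimal under the partite planted clique conjecture. No experiments are reported.

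**Reading map.** Section A fixes the model and lists the results. Sections B–D construct and analyze the algorithm. Sections E–H prove the three lower bounds. Section I records the limitations.

**Contents**

- A. Formal Setup and the Object Being Recovered
- B. Fluctuations of a Coupled Score
- C. Candidate Paths at Every Scale
- D. Recovery without an Initial Alignment
- E. Averaging over the Spatial Map
- F. What Cross-Time Blocks Contribute
- G. A Low-Degree Barrier above Exponent One Half
- H. A Reduction from Planted Clique
- I. The Reach of the Results

## A. Formal Setup and the Object Being Recovered

### A.1. The question and the notation

The RELAY supplement [1, Section E] aligns student states $X_k$ with neural windows $Y_t$ by comparing joint trajectory kernels. Apart from centering and donor averaging, the data enter its objective through

$$
\sum_{t,u}\big\langle X_{\pi(t)}X_{\pi(u)}^\top,\;Y_tY_u^\top\big\rangle .
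$$

Terms with $t\ne u$ couple distant parts of the path $\pi$. Dynamic time warping therefore does not apply, and [1] uses enumeration or branch-and-bound. We ask how much information these terms carry and how much computation is needed to extract it.

Matrix inner products are Frobenius inner products. Running times count real arithmetic operations. Unless stated otherwise, $c,C>0$ depend only on the class parameters $\alpha$ and $V$ below.

**Table S1. Notation.**

| Symbol | Meaning |
|---|---|
| $T,\ L,\ n$ | Windows, student steps, items |
| $d,\ p$ | Student width, neural width |
| $s$ | Signal energy per window |
| $\kappa=dp/s^2$ | Difficulty caused by the unknown map |
| $\mu=\min(s,T/\kappa)$ | Usable signal per window |
| $\ell$ | Length over which the warp is nearly polynomial |

### A.2. The observation model

**Assumption 1 (Gaussian trajectories).** The matrices $X_1,\dots,X_L\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. We observe them together with

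$$
Y_t=X_{\pi(t)}\Theta+E_t\in\mathbb R^{n\times p},\qquad 1\le t\le T. \tag{S1}
$$

Here $\|\Theta\|_{\rm op}\le1$ and $n\|\Theta\|_F^2\ge s$, for a known $s>0$. The noise array is centered, jointly Gaussian, and independent of $X$. Its covariance is at most the identity and vanishes between windows more than $\sqrt T$ apart. The path, the map, and the noise covariance are fixed and unknown.

For example, if $d=p$ and $\Theta$ is $\rho$ times an orthogonal matrix, then $\kappa=(n\rho^2)^{-2}$ in every dimension.

**Assumption 2 (Bounded slopes).** For a fixed integer $V\ge8$, the path $\pi:[T]\to[L]$ satisfies

$$
\pi(1)\le V,\qquad 0\le\pi(t+1)-\pi(t)\le V,\qquad \pi(t+V)>\pi(t). \tag{S2}
$$

Thus each step is used at most $V$ times, and $t/V\le\pi(t)\le Vt$.

Fix an integer $1\le\ell\le T/C$. We consider two kinds of classes of paths satisfying (S2).

- **The Hölder class $\mathcal H(\alpha,\ell)$, for $\alpha>0$.** On every interval $I$, the path is uniformly within $V(|I|/\ell)^\alpha+V$ of a polynomial of degree at most $r=\max(1,\lceil\alpha\rceil-1)$. Put $\beta=\min(\alpha,1)$.
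- **The piecewise-linear class $\mathcal S(\ell)$, for $\ell$ dividing $T$.** On each interval $(i\ell,(i+1)\ell]$, the path is uniformly within $V$ of an affine function. Put $r=\beta=1$.

The class $\mathcal S(1)$ consists of all paths satisfying (S2). It contains every path of [1] that stays at most $V$ windows on each step. An estimator *recovers $\pi$ within $\Delta$* if $\max_t|\hat\pi(t)-\pi(t)|\le\Delta$.

### A.3. What is proved

Theorem S4 gives recovery within a constant whenever $\ell\mu\ge C\log T$. Recovery is exact when $\ell=1$. The running time is polynomial for $\beta\le1/2$. For $\beta>1/2$ it is a polynomial times $\exp(H\operatorname{polylog}T)$, where

$$
H=\frac T\ell\left(\frac{\kappa}{\ell T}\right)^{1/(2\beta-1)}. \tag{S3}
$$

Theorems S7 and S9 are lower bounds in the range

$$
\max(d,p)\ge3,\qquad s\le \tfrac1{16}\,n\min(d,p),\qquad L\ge4T. \tag{S4}
$$

Assumption 1 already forces $s\le n\min(d,p)$. Theorem S7 shows that the signal condition is necessary up to a constant. Theorem S9 shows that polynomial tests of degree below $H/\operatorname{polylog}T$ cannot detect any relation between the trajectories.

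**Table S2. Thresholds up to logarithmic factors, assuming $\ell s\ge C\log T$.** The last two columns are achieved by Theorem S4. Under (S4), they are optimal in the low-degree sense wherever a gap appears.

| Class | Recovery possible | Polynomial time | Exponent $H$ |
|---|---|---|---|
| $\mathcal H(\alpha,1)$, $\alpha\le\frac12$ | $T\gtrsim\kappa$ | $T\gtrsim\kappa$ | No gap |
| $\mathcal H(\alpha,1)$, $\frac12<\alpha<1$ | $T\gtrsim\kappa$ | $T\gtrsim\kappa^{1/(2-2\alpha)}$ | $(\kappa T^{2\alpha-2})^{1/(2\alpha-1)}$ |
| All paths in (S2) | $T\gtrsim\kappa$ | $\kappa\lesssim1$ | $\kappa$ |
| $\mathcal S(\ell)$ | $\ell T\gtrsim\kappa$ | $\ell^2\gtrsim\kappa$ | $\kappa/\ell^2$ |
| $\mathcal H(\alpha,\lceil T^{1-1/\alpha}\rceil)$, $\alpha>1$ | $T\gtrsim\kappa^{\alpha/(2\alpha-1)}$ | $T\gtrsim\kappa^{\alpha/(2\alpha-2)}$ | $\kappa T^{2/\alpha-2}$ |

The last row is the scaling of a smooth clock $\pi(t)\approx Tf(t/T)$ with $f\in C^\alpha$.

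### A.4. Relation to earlier work

Canonical time warping [2], DTW with global invariances [3], and Gromov DTW [4] treat this problem by local iteration. The analysis of convergence is explicitly left open in [4]. Our best-response step is essentially the iteration used there. Coarse-to-fine warping is a familiar heuristic [5], and piecewise-linear warps are used for neural data in [6].

For scalar responses and increasing paths, Haghighatshoar and Caire [7] prove a restricted isometry property when few samples are deleted, and they study alternating minimization. Without an order constraint, the problem becomes Procrustes matching. Recent work on that problem and its graph analogue [8, 9] gives efficient algorithms and evidence of computational gaps. These works do not treat the dependence on warp regularity.

The low-degree method is described in [10]. Trading seed size against running time parallels sparse PCA [11]. Our path prior adapts the unpredictable paths of [12, 13], which were used in [14] to bound path detection with a known signal. The reduction in Section H uses the Gaussianization of [15] and the noise-completion device of [16].

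## B. Fluctuations of a Coupled Score

### B.1. A bilinear form in two alignments

For $A\in\mathbb R^{T\times L}$, put $\theta=\sqrt n\,\Theta$ and

$$
M(A)=\frac1{\sqrt n}\sum_{t,k}A_{tk}X_k^\top Y_t
=\Big(\sum_tA_{t,\pi(t)}\Big)\theta+Z(A). \tag{S5}
$$

Then $\mathbb EZ(A)=0$, and

$$
\langle M(A),M(A')\rangle=\frac1n\sum_{t,u,k,l}A_{tk}A'_{ul}\,
\langle X_kX_l^\top,Y_tY_u^\top\rangle . \tag{S6}
$$

The algorithm accesses the data only through (S6), with $A$ and $A'$ supported on disjoint windows.

### B.2. Three deviation bounds

**Lemma S1 (Scalar and matrix fluctuations).** *Let $m,y\ge1$, $\|A\|_{\rm op}\le C_0$, and $\|A\|_F^2\le C_0m$. Put $y'=d+p+y$. For a fixed matrix $W$, each of the following holds with probability at least $1-2e^{-y}$:*

$$
|\langle W,Z(A)\rangle|\le C\big(\|W\|_F\sqrt{my}+\|W\|_{\rm op}\,y/\sqrt n\big), \tag{S7}
$$

$$
\|Z(A)\|_{\rm op}\le C\big(\sqrt{my'}+y'/\sqrt n\big), \tag{S8}
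$$

$$
\|Z(A)\|_F\le C\sqrt{m(dp+y)}\qquad\text{if }y\le C_0m. \tag{S9}
$$

*Here $C$ also depends on $C_0$.*

*Proof.* We have

$$
\sqrt n\,\langle W,M(A)\rangle=\operatorname{vec}(Y)^\top(A\otimes I_n\otimes W^\top)\operatorname{vec}(X).
$$

Both vectors are linear images of one standard Gaussian vector, under maps of norm at most $\sqrt V+1$. The resulting quadratic form has Frobenius norm at most $C\sqrt{mn}\|W\|_F$ and operator norm at most $C\|W\|_{\rm op}$. The Hanson–Wright inequality [17] bounds the deviation of a Gaussian quadratic form with matrix $G$ by $C(\|G\|_F\sqrt y+\|G\|_{\rm op}y)$, with failure probability $2e^{-y}$. This proves (S7).

For (S8), apply (S7) to $W=uv^\top$, with $u,v$ in $1/4$-nets of the unit spheres. There are at most $9^{d+p}$ such pairs.

For (S9), let $q=\lceil y\rceil+1$. Split the $dp$ coordinates into $\lceil dp/q\rceil$ groups of size at most $q$. By a $1/2$-net and (S7), the Euclidean norm of a group exceeds $C(\sqrt{mu}+u)$ with probability at most $2\cdot5^qe^{-u}$. Its $L^q$ norm is therefore at most $C(\sqrt{mq}+q)\le C\sqrt{mq}$. Minkowski's inequality gives

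$$
\big\|\,\|Z(A)\|_F^2\,\big\|_{L^{q/2}}\le C(dp/q+1)\,mq .
$$

Markov's inequality completes the proof. $\square$

## C. Candidate Paths at Every Scale

### C.1. Independent regions and stages

Let $g=8V^2$, $\tau=\ell\lfloor T/(2g^4\ell)\rfloor$, and $\tau_i=g^i\tau$. Then $\tau\asymp T$. Region $i$ consists of the windows $(\tau_i,2\tau_i]$. Regions $0,1$ form the *early pair*, and regions $3,4$ form the *late pair*.

Every matrix $A$ used below is supported on the cone $t/V\le k\le Vt$. If its rows lie in region $i$, then $M(A)$ involves only that region's noise and the steps in $(\tau_i/V,2V\tau_i]$. These step ranges are disjoint, and the regions are more than $\sqrt T$ apart. Statistics from different regions are therefore independent.

For $0\le j\le\log_2(\tau/\ell)$, *stage $j$* uses the first $N_j=\lfloor\tau/(\ell2^j)\rfloor$ pieces of length $h_j$ in a region, at resolution $w_j$:

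$$
(h_j,w_j)=\begin{cases}(\ell2^j,\ \lceil2^{\beta j}\rceil),&\beta<1,\\(\ell,\ 1),&\beta=1.\end{cases}
$$

Decreasing $j$ refines the resolution when $\beta<1$. It lengthens the aligned stretch when $\beta=1$. Define the effective sample size $m_j=N_jh_j/w_j$ and the entropy $x_j=\min(N_j\log T,m_j)$. In both cases,

$$
m_j\asymp T2^{-\beta j},\qquad N_j\asymp (T/\ell)2^{-j},\qquad m_j\ge\ell N_j . \tag{S10}
$$

In particular, $m_j$ and $x_j$ change by bounded factors between adjacent stages.

### C.2. Dictionaries and tubes

Fix a stage and omit its index. On a piece $I$, choose $\min(|I|,r+1)$ integer nodes, spread as evenly as possible. Consider the interpolating polynomials whose node values are integers of modulus at most $4VT$. There are at most $T^C$ of them.

Divide $I$ into blocks of $w$ windows, allowing a shorter last block. Evaluate each polynomial at the first window of each block, round to the nearest multiple of $w$, and hold that value throughout the block. The resulting functions form the *dictionary* of $I$.

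The true path is within $2Vw$ of a polynomial of degree at most $r$ on $I$. Rounding the node values changes this polynomial by at most $C$ on $I$, by Lagrange interpolation. The path moves by at most $Vw$ within a block. Hence some dictionary function is within $Kw$ of $\pi$, for an integer $K=K(\alpha,V)\ge V$.

A *candidate* $\gamma$ is a concatenation of dictionary functions, one per piece, such that

$$
\gamma(u)-\gamma(t)\ge\frac{u-t}V-3Kw\quad(t<u),\qquad
\gamma(t+1)-\gamma(t)\le3Kw. \tag{S11}
$$

Its tube matrix $A_\gamma$ has entry $1/w$ at the points $(t,k)$ of the cone with $|k-\gamma(t)|\le Kw$, and zero elsewhere. Let $f(\gamma)$ be the fraction of its windows with $|\gamma(t)-\pi(t)|\le Kw$. By (S5),

$$
W_\gamma:=M(A_\gamma)/m=f(\gamma)\,\theta+Z(A_\gamma)/m. \tag{S12}
$$

**Lemma S2 (Size and tractability of the candidate set).** *In each region and stage:*

1. *Some candidate $\gamma^*$ has $f(\gamma^*)=1$.*
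2. *Every candidate has $\|A_\gamma\|_{\rm op}\le C$ and $\|A_\gamma\|_F^2\le Cm$.*
3. *If $m\ge\log T$, there are at most $e^{Cx}$ candidates.*
4. *A linear function of $A_\gamma$ can be maximized in time $T^C$. The candidates can be listed in time $T^C$ each.*

*Proof.* Concatenate the approximations to $\pi$ constructed above. Since $\pi(u)-\pi(t)\ge(u-t)/V-1$ and the increments of $\pi$ are at most $V$, the result satisfies (S11). This proves (1).

Each row of $A_\gamma$ has at most $2Kw+1$ nonzero entries. If rows $t<u$ share a nonzero column, then $\gamma(u)-\gamma(t)\le2Kw$, so $u-t\le5VKw$. All row and column sums are thus bounded. Schur's test and a count of the entries give (2).

There are at most $T^{CN}$ concatenations. Also, a candidate has at most $2m$ blocks, and each jump between blocks has at most $6K+1$ possible values. This gives the second bound $T^C(6K+1)^{2m}$ and proves (3).

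For (4), build a layered graph. A vertex records the piece number, the last value of $\gamma$, and the running maximum of $V\gamma(t)-t$. An edge appends a dictionary function that preserves (S11), which can be checked from the vertex. The graph has size $T^C$, and its full paths correspond bijectively to candidates. Dynamic programming maximizes additive weights. After dead ends are deleted, depth-first search lists the paths. $\square$

### C.3. One event controls every iterate

Call stage $j$ *safe* if

$$
m_j\ge\log T,\qquad m_j^2\ge C_1\kappa x_j. \tag{S13}
$$

The constant $C_1$ is fixed in the next proof. From now on assume

$$
\ell\mu\ge C_2\log T, \tag{S14}
$$

where $C_2$ is sufficiently large in terms of $C_1,\alpha,V$. By (S10), stage $0$ is safe. Let $j_*$ be the largest index such that stages $0,\dots,j_*$ are all safe.

Replacing $s$ by its true value $n\|\Theta\|_F^2$ preserves (S13) and (S14). In the error analysis we therefore keep $j_*$ fixed and take $s=\|\theta\|_F^2$.

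**Proposition S3 (Uniform factorization of the score).** *With probability at least $1-1/(2T)$, the following holds in both pairs of regions. If $\gamma,\gamma'$ lie in opposite regions of a pair, at equal or adjacent stages not exceeding $j_*$, then*

$$
\big|\langle W_\gamma,W_{\gamma'}\rangle/s-f(\gamma)f(\gamma')\big|\le\tfrac1{16}. \tag{S15}
$$

*Every stage-$0$ candidate also satisfies*

$$
|\langle W_\gamma,\theta\rangle-sf(\gamma)|\le\frac s{16},\qquad
\|W_\gamma\|_F\le\frac{Cs}{\sqrt\mu},\qquad
\frac{\|W_\gamma\|_{\rm op}}{\sqrt n}\le\frac{Cs}\mu . \tag{S16}
$$

*Proof.* Let $m,x$ belong to either stage, and write $Z=Z(A_\gamma)$, $Z'=Z(A_{\gamma'})$. Since $\log T\le x\le m$, we may apply Lemma S1 with $y=Cx$. This permits a union bound over all candidates, pairs of candidates, and stages. It gives

$$
|\langle\theta,Z\rangle|\le C\sqrt{smx},\qquad \|Z\|_F\le C\sqrt{m(dp+x)},
$$

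and the same bounds for $Z'$. The matrices $Z,Z'$ are independent. Conditioning on $Z$ and using (S7) with $W=Z$ gives

$$
|\langle Z,Z'\rangle|\le C\|Z\|_F\sqrt{mx}\le Cm\sqrt{(dp+x)x}.
$$

By (S12), the left side of (S15) is at most

$$
C\left(\sqrt{\frac{x}{ms}}+\frac{x}{ms}+\frac{\sqrt{\kappa x}}m\right).
$$

Here $x/(ms)\le\log T/(\ell s)\le1/C_2$ and $\sqrt{\kappa x}/m\le C_1^{-1/2}$. Large enough constants give (S15) and the first part of (S16).

At stage $0$ we have $m\asymp T$ and $x\le ms$. Hence $\|W_\gamma\|_F^2\le C(s+dp/T)\le Cs^2/\mu$. Finally, (S8) yields

$$
\|W_\gamma\|_{\rm op}/\sqrt n\le C\big(1+(d+p)/(nT)\big).
$$

Since $s\le n\min(d,p)$, we have $(d+p)/n\le2s\kappa$. The last bound in (S16) follows. $\square$

The event is uniform over candidates, so the same data can be reused at every stage.

## D. Recovery without an Initial Alignment

### D.1. The algorithm

Carry out steps 1–3 separately in the early and late pairs.

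1. **Seed.** Start one run from each stage-$j_*$ candidate in the first region of the pair.
2. **Alternate.** Given the current candidate $\gamma$, switch regions, lower the stage by one, and choose $\gamma'$ maximizing $\langle W_\gamma,W_{\gamma'}\rangle$. On reaching stage $0$, make one more such move at stage $0$.
3. **Select.** Keep the run whose last two candidates have the largest score. Put $W=W_\gamma$ for its last candidate.
4. **Decode.** Cover $[T]$ by the intervals $(i\ell,(i+1)\ell]$, adding the last $\ell$ windows if necessary. On each interval $I$, maximize $\langle W,M(A_\gamma)\rangle$ over one-piece candidates with $w=1$. Use the early $W$ if $I$ starts after $\tau_2$, and the late $W$ otherwise.

If $\mu\ge C_2\log T$, replace step 4 by pointwise decoding. For each $t$, maximize $\langle W,X_k^\top Y_t\rangle$ over $k$ in the cone, with the same rule for choosing $W$.

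### D.2. Accuracy and running time

**Theorem S4 (Recovery and its cost).** *Suppose Assumptions 1–2 and (S14) hold, and $\pi$ belongs to a specified class $\mathcal H(\alpha,\ell)$ or $\mathcal S(\ell)$. With probability at least $1-1/T$, the algorithm recovers $\pi$ within $C$. If $\mu\ge C_2\log T$, it recovers $\pi$ exactly with that probability.*

*For $\beta\le1/2$ its running time is polynomial in $T,n,d,p$. For $\beta>1/2$ the time is at most*

$$
\operatorname{poly}(T,n,d,p)\,
\exp\!\Big(C\min\big\{\kappa,\ H(\log T)^{2\beta/(2\beta-1)}\big\}\Big). \tag{S17}
$$

*Proof.* **The alternating steps.** Work on the event of Proposition S3. Suppose $f(\gamma)\ge3/4$, and let $\gamma'$ be the best response. Comparison with a candidate of coverage one gives

$$
f(\gamma)f(\gamma')\ge f(\gamma)-\tfrac18 .
$$

Thus $f(\gamma')\ge5/6$. By induction, the run seeded at $\gamma^*$ keeps coverage at least $3/4$. Its final score is at least $(3/4-1/16)s$. By (S15), both final candidates of the selected run have coverage above $1/2$. Hence $W$ satisfies (S16) and $\langle W,\theta\rangle\ge s/4$.

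**Decoding.** An interval starting after $\tau_2$ involves only steps above $\tau_2/V>2V\tau_1$. Any other interval lies in $[1,2\tau_2]$ and involves only steps up to $2V\tau_2<\tau_3/V$. In each case its windows are more than $\sqrt T$ from the pair that produced $W$. Its local statistics are therefore independent of $W$.

Condition on $W$, and apply (S7) to the at most $T^C$ local candidates. With a further failure probability of at most $1/(2T)$,

$$
|\langle W,Z(A_\gamma)\rangle|
\le Cs\left(\sqrt{\frac{\ell\log T}\mu}+\frac{\log T}\mu\right)
\le\frac{\ell s}{32(r+1)} . \tag{S18}
$$

The conditional mean of the local score is $\ell f(\gamma)\langle W,\theta\rangle$. The maximizer therefore has coverage at least $1-1/(4(r+1))$.

If $\ell<4(r+1)$, every window of $I$ is covered. Otherwise we can choose $r+1$ covered windows with gaps at least $\ell/(2(r+1))$. At these windows, the selected polynomial differs by at most $2K+1$ from the polynomial defining $\gamma^*$. Lagrange interpolation bounds their difference by $C$ throughout $I$. This proves recovery within $C$.

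For pointwise decoding, use matrices $A$ with a single entry equal to one. The mean score is at least $s/4$ at $k=\pi(t)$ and is zero elsewhere. The bound (S18) with $\ell=1$ is below $s/8$, so every decision is correct.

**Running time.** By Lemma S2, the time is a polynomial times $e^{Cx_{j_*}}$. If $j_*$ is the last available stage, then $N_{j_*}=1$ and $x_{j_*}\le\log T$. Otherwise stage $j=j_*+1$ is unsafe. If $m_j<\log T$, then again $x_{j_*}\le C\log T$.

In the remaining case $m_j^2<C_1\kappa x_j$. The inequality $x_j\le m_j$ gives $x_j\le C_1\kappa$. The inequality $x_j\le N_j\log T$, together with (S10), gives

$$
2^{(2\beta-1)j}\ge\frac{c\,\ell T}{C_1\kappa\log T}>1 .
$$

This is impossible for $\beta\le1/2$. For $\beta>1/2$ it implies $N_j\le CH(\log T)^{1/(2\beta-1)}$, which proves (S17). $\square$

The proof explains the exponent $1/2$. Coarsening by one stage divides the number of pieces by $2$ and the squared sample size by $2^{2\beta}$. For $\beta\le1/2$, the problem can be coarsened to a single piece without losing the signal.

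## E. Averaging over the Spatial Map

### E.1. A determinant bound

Sections E–G assume the first two conditions of (S4). Put $v=\min(d,p,\max(d,p)-1)$ and $\rho^2=s/(nv)$. Then $v\ge\min(d,p)/2$ and $\rho^2\le1/8$. Draw

$$
\Theta=\rho\,UO^\top,
$$

where $U\in\mathbb R^{d\times v}$ and $O\in\mathbb R^{p\times v}$ are independent uniform orthonormal frames. A prime denotes an independent copy.

**Lemma S5 (Determinant moment).** *For $\nu_1,\dots,\nu_L\in[0,4]$,*

$$
\mathbb E\prod_k\det(I-\nu_k\Theta^\top\Theta')^{-n}
\le\exp\!\Big(C\big(\textstyle\sum_k\nu_k\big)^2/\kappa\Big).
$$

*Proof.* By transposition, assume $d\ge p$. Condition on $U,O,O'$, and set $G=O'^\top OU^\top$. Then $\|G\|_{\rm op}\le1$ and $\|G\|_F\le\sqrt v$. The product equals $\exp(n\sum_k\phi_k)$, where

$$
\phi_k(U')=-\log\det(I_v-\nu_k\rho^2GU').
$$

On the operator-norm unit ball, $\phi_k$ has Frobenius Lipschitz constant at most $2\nu_k\rho^2\sqrt v$.

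Since $v<d$, the frame $U'$ can be taken to be the first $v$ columns of a Haar matrix in $SO(d)$. For $d\ge3$, a $\Lambda$-Lipschitz function $\phi$ on this group satisfies $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{C\Lambda^2/d}$ [18, Chapter 5].

Every nonempty principal minor of $GU'$ is odd in some column of $U'$. Column sign changes preserve the law of $U'$, so $\mathbb Ee^{-\phi_k}=1$. Concentration applied to $-\phi_k$ now gives $\mathbb E\phi_k\le C\nu_k^2\rho^4v/d$. Applying it to $n\sum_k\phi_k$ bounds the logarithm of the required expectation by $Cn^2\rho^4(v/d)(\sum_k\nu_k)^2$. Finally, $n^2\rho^4v/d=s^2/(vd)\le2/\kappa$. $\square$

### E.2. Only coincidences of the paths matter

Let $\pi$ be a nondecreasing path using each step at most four times. Let $R_\pi$ be its $T\times L$ indicator matrix, and put $\Gamma=R_\pi\otimes I_n\otimes\Theta^\top$. Then $\|\Gamma\|_{\rm op}^2\le1/2$.

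Choose the noise covariance $I-\Gamma\Gamma^\top$. This satisfies Assumption 1 and makes $Y$ a standard Gaussian array. For an injective path, the noise is independent across windows.

Let $\mathbb Q$ make $X$ and $Y$ independent standard Gaussian arrays. Let $\mathcal L_\pi$ be the likelihood ratio against $\mathbb Q$, averaged over $\Theta$. Write $R=\#\{t:\pi(t)=\pi'(t)\}$.

**Lemma S6 (Hermite overlap).** *We have $\mathcal L_\pi=\sum_{j\ge0}\mathcal L_{\pi,j}$, where $\mathcal L_{\pi,j}$ lies in the Hermite chaos of degree $2j$. The numbers $c_j=\mathbb E_{\mathbb Q}[\mathcal L_{\pi,j}\mathcal L_{\pi',j}]$ satisfy*

$$
c_j\ge0,\qquad\sum_jc_jz^j\le\exp(Cz^2R^2/\kappa)\quad(0\le z\le1). \tag{S19}
$$

*Proof.* For fixed $\Theta$, the likelihood ratio is the kernel of the conditional expectation operator between two standard Gaussian vectors with cross-covariance $\Gamma$. By Mehler's formula, this operator acts on the $j$th chaos as the $j$th symmetric power of the cross-covariance. Therefore

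$$
c_j=\mathbb E\operatorname{tr}\operatorname{Sym}^j(\Gamma^\top\Gamma'),\qquad
\sum_jc_jz^j=\mathbb E\det(I-z\Gamma^\top\Gamma')^{-1}.
$$

The directed graph of $R_\pi^\top R_{\pi'}$ has an edge from $\pi(t)$ to $\pi'(t)$ for each $t$. On any simple cycle, monotonicity makes the successor map an increasing bijection, hence the identity. The only cycles are thus loops.

After a permutation of its indices, $R_\pi^\top R_{\pi'}$ is consequently triangular. Its diagonal entries are $\nu_k=\#\{t:\pi(t)=\pi'(t)=k\}\le4$, and they sum to $R$. The determinant factors as $\prod_k\det(I-z\nu_k\Theta^\top\Theta')^n$. Lemma S5 gives the upper bound.

The same triangular form shows that

$$
c_j=\Big\|\mathbb E\operatorname{Sym}^j\Big(\bigoplus_k\sqrt{\nu_k}\,I_n\otimes\Theta\Big)\Big\|_F^2\ge0. \qquad\square
$$

## F. What Cross-Time Blocks Contribute

Fix a function $0\le\varphi\le1$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For Hölder classes, take it smooth. For $\mathcal S(\ell)$, take the trapezoid with corners at $\pm\frac12,\pm1$.

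In the smooth case, Taylor's theorem or the zero polynomial approximates $\varphi((t-z)/B)$ on an interval $I$, in degree $r$, with error

$$
C\min\{1,(|I|/B)^{r+1}\}\le C(|I|/B)^\alpha. \tag{S20}
$$

In the trapezoidal case, the bump is affine on each grid interval when $z\in\ell\mathbb Z$ and $B\in2\ell\mathbb N$.

**Theorem S7 (Information limits).** *Assume (S4). Fix an integer $\Delta\ge0$ and let $\ell\le T/C_\Delta$, where $C_\Delta$ depends on $\Delta,\alpha,V$. Over either class, every estimator has worst-case probability at least*

$$
\tfrac14\exp(-C_\Delta\,\ell\mu) \tag{S21}
$$

*of failing to recover $\pi$ within $\Delta$. For an estimator that uses only the time-wise blocks $X_kX_k^\top$ and $Y_tY_t^\top$, the bound also holds with $1/\kappa$ in place of $\mu$.*

*Proof.* Let $B$ be a sufficiently large constant even multiple of $\ell$, and let $I=\{1,\dots,2B-1\}$. Put $\pi_0(t)=4t$. Define $\pi_1$ by adding, on $I$, a nearest positive odd integer to $(2\Delta+1)\varphi((t-B)/B)$.

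Both paths have increments between $2$ and $6$. Both belong to the class, by (S20) or piecewise linearity. They differ by $2\Delta+1$ at $t=B$. On $I$, one takes even values and the other takes odd values. Let $\mathbb P_0,\mathbb P_1$ be their laws under the prior of Section E.

Let $F(m)$ be the Kullback–Leibler divergence of $m$ matched pairs, sharing one random $\Theta$, from independent standard Gaussian pairs. The pairs are exchangeable. The increment $F(m+1)-F(m)$ equals $F(1)$ plus the mutual information between one pair and $m$ others. It is therefore nondecreasing in $m$.

Jensen's inequality and (S19) give $F(m)\le Cm^2/\kappa$. Convexity of the divergence gives $F(m)\le-\frac12mnv\log(1-\rho^2)\le ms$. Hence

$$
J:=F(T)-F(T-|I|)\le|I|\,\frac{F(2T)}T\le C|I|\mu. \tag{S22}
$$

Let $\mathbb Q_I$ keep the matched pairs outside $I$ and replace $Y_I$ by independent standard Gaussian entries. Set $G_i=d\mathbb P_i/d\mathbb Q_I$, so that $\mathbb E_{\mathbb P_0}\log G_0=J$.

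Under $\mathbb Q_I$, condition on $Y_I$ and on the pairs outside $I$. Then $G_0$ and $G_1$ are the same function of the independent arrays $X_{\pi_0(I)}$ and $X_{\pi_1(I)}$. Two applications of Jensen's inequality give

$$
\mathbb E_{\mathbb Q_I}\sqrt{G_0G_1}\ge\big(\mathbb E_{\mathbb Q_I}\sqrt{G_0}\big)^2
=\big(\mathbb E_{\mathbb P_0}G_0^{-1/2}\big)^2\ge e^{-J}.
$$

By Cauchy–Schwarz, the two error probabilities of any test sum to at least $\frac12e^{-2J}$. Recovery within $\Delta$ distinguishes $\pi_0$ from $\pi_1$, so (S21) follows.

Time-wise blocks are unchanged by separate right rotations of the matrices $X_k$ and $Y_t$. The paths are injective, and the prior is invariant on both sides. The law of these blocks is therefore unchanged if each window receives an independent copy of $\Theta$. In that experiment $J=|I|F(1)\le C|I|/\kappa$, and the same argument applies. $\square$

Failure probability $1/T$ thus requires $\ell\mu\ge c\log T$, which matches (S14). With time-wise blocks alone, it requires $\kappa\le C\ell/\log T$. When $\ell s\ge C_2\log T$, cross-time blocks raise the tolerable value of $\kappa$ by a factor of order at least $T$. This gives a statistical counterpart to the two-window example in [1, Section F.2].

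## G. A Low-Degree Barrier above Exponent One Half

### G.1. Paths that are unpredictable at every scale

Let $B$ range over $2\ell,4\ell,8\ell,\dots$, and let $z\in B\mathbb Z$ satisfy $[z-B,z+B]\subset[0,T]$. With independent uniform coefficients $\xi_{B,z}\in[0,1]$, define

$$
\psi(t)=\frac{c_0}{\log T}\sum_{B,z}\Big(\frac B\ell\Big)^{\beta}\xi_{B,z}\,\varphi\Big(\frac{t-z}B\Big),
\qquad\pi(t)=\lceil\lambda t+\psi(t)\rceil, \tag{S23}
$$

where $\lambda\in\{\frac12,2\}$.

There are $O(\log T)$ scales, and at most two bumps of each scale are nonzero at any point. For small $c_0$, the function $\psi$ is $\frac14$-Lipschitz. Since $(B/\ell)^\beta\le(B/\ell)^\alpha$, the bound (S20) puts $\pi$ in $\mathcal H(\alpha,\ell)$. Trapezoidal bumps put it in $\mathcal S(\ell)$.

For $\lambda=2$, the path is injective. For $\lambda=\frac12$, it starts at $1$, ends at $\lceil T/2\rceil$, has increments in $\{0,1\}$, and uses each step at most four times. It then belongs to the path family of [1].

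**Lemma S8 (Coincidence tail).** *Let $R$ count the coincidences of two independent paths from (S23). With $R_*=C\ell^\beta T^{1-\beta}\log^2T$,*

$$
\mathbb P(R\ge16R_*u^\beta)\le4e^{-u}\qquad(u\ge0).
$$

*Proof.* Condition on $\pi'$. Expose all coefficients whose bumps are nonzero somewhere in $[0,t]$. This determines $\pi$ up to time $t$.

Suppose $h\ge4\ell$ and $t+h\le T/2$. Choose a scale $B\in(h/4,h/2]$ and a center $z$ within $B/2$ of $t+h$. This bump is unexposed and equals one at $t+h$. Its uniform coefficient bounds the conditional probability of a coincidence at $t+h$ by

$$
a_h=C(\ell/h)^\beta\log T.
$$

For $h<4\ell$, the same bound holds trivially.

Let $R_1$ count coincidences up to $T/2$, and take $1\le u\le T$. Since $y^{1-\beta}e^{-y}\le1$ for $y>0$,

$$
\sum_{h\le T}a_he^{-uh/T}\le R_*u^{\beta-1}.
$$

Put $\zeta=u^{1-\beta}/(2R_*)\le1$. Expand $(1+\zeta)^{R_1}$ over subsets of coincidence times. The successive gaps of a subset, starting from $0$, sum to at most $T$. Therefore

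$$
\mathbb E(1+\zeta)^{R_1}\le e^u\sum_{i\ge0}\Big(\zeta\sum_{h\le T}a_he^{-uh/T}\Big)^i\le2e^u.
$$

Markov's inequality and $\log(1+\zeta)\ge\zeta/2$ give $\mathbb P(R_1\ge8R_*u^\beta)\le2e^{-u}$. Exposing backward from $T+1$ gives the same bound for the second half. The claim is trivial for $u<1$, and for $u>T$ because $R\le T$. $\square$

### G.2. The degree needed for detection

Let $\mathbb P$ be the law of $(X,Y)$ under the path prior (S23) and the construction of Section E.

**Theorem S9 (Low-degree lower bound).** *Let $\beta>1/2$ and $L\ge\lceil\lambda T\rceil$, and assume the first two conditions of (S4). Along any sequence of parameters with*

$$
D=o\big(H/(\log T)^{4/(2\beta-1)}\big),
$$

*we have, uniformly over polynomials $G(X,Y)$ of degree at most $D$,*

$$
|\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb Q}G|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}G}. \tag{S24}
$$

*Proof.* Fix $\pi,\pi'$, and let $y=CR^2/\kappa$ with the constant of (S19). If $y\le D$, then $\sum_{j\le D}c_j\le e^y$. If $y>D$, choose $z^2=D/y$. Nonnegativity of the coefficients gives

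$$
\sum_{j\le D}c_j\le z^{-D}e^{z^2y}=\big(e\sqrt{y/D}\big)^D\le e^{\sqrt{Dy}}.
$$

In both cases the exponent is $\min(y,\sqrt{Dy})$. Since $\frac12<\beta\le1$, it is at most $y^{1/(2\beta)}D^{1-1/(2\beta)}$.

Put $\Xi=(R/(16R_*))^{1/\beta}$. By (S3), $H^{2\beta-1}=\kappa/(\ell^{2\beta}T^{2-2\beta})$. The exponent is therefore at most $\delta\Xi$, where

$$
\delta=C\big((D/H)^{2\beta-1}\log^4T\big)^{1/(2\beta)}=o(1).
$$

Let $\mathcal L^{\le D}$ be the orthogonal projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$. Averaging over the paths and using Lemma S8 gives

$$
\|\mathcal L^{\le D}\|_{L^2(\mathbb Q)}^2\le\mathbb Ee^{\delta\Xi}\le1+\frac{4\delta}{1-\delta}.
$$

The constant component of $\mathcal L^{\le D}$ is one. Cauchy–Schwarz now proves (S24). $\square$

### G.3. Why detection is the relevant obstacle

Recovery implies detection with polynomial overhead. Suppose an algorithm recovers $\pi$ within a constant $\Delta$, and (S14) holds with $C_2$ large in terms of $\Delta$.

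By dynamic programming, find stage-$0$ candidates in the early pair that lie within $K+\Delta$ of its output. Declare independence if there are none. Otherwise widen their tubes to half-width $K+2\Delta$, and declare dependence if their score exceeds $s/2$.

Under $\mathbb P$, successful recovery makes both coverages equal to one. Proposition S3 applies to the wider tubes and gives a score of at least $15s/16$. Under $\mathbb Q$, only the term $\langle Z,Z'\rangle$ remains, and the same proof bounds every score by $s/16$. Each bound fails with probability at most $1/T$.

## H. A Reduction from Planted Clique

### H.1. The hardness assumption

In *partite planted clique*, the vertices are divided into $k$ known parts of size $q$. One uniform vertex from each part is chosen, and these vertices are joined into a clique. All other edges appear independently with probability $1/2$.

We use the search consequence of the conjecture in [16]. For each fixed $\varepsilon>0$ and $q=\lceil k^{1+\varepsilon}\rceil$, no randomized polynomial-time algorithm finds the clique with probability at least $1/2$ along a sequence $k\to\infty$. As usual in such reductions, algorithms may sample Gaussian variables and use real arithmetic.

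### H.2. Encoding vertices as warps

**Theorem S10 (Conditional hardness for piecewise-linear warps).** *Assume this conjecture. Fix $\frac12<a<1$, $2a<b<1+a$, and an integer $\Delta\ge0$. There is a sequence of parameters satisfying (S14), with*

$$
\ell=T^{a+o(1)},\qquad\kappa=T^b,\qquad n=d=1,\qquad p\le T,
$$

*on which no randomized polynomial-time algorithm recovers $\pi$ within $\Delta$ with probability $2/3$, uniformly over $\pi\in\mathcal S(\ell)$ and $\Theta$. This holds even when the noise has independent standard Gaussian entries.*

*Proof.* **Parameters.** Take $k=2N$, $q=\lceil k^{1+\varepsilon}\rceil$, $\ell=\lceil N^{a/(1-a)}\rceil$, $T=2N\ell$, and $L=2T$. Set

$$
p=Nq,\qquad s=\sqrt{p/T^b},\qquad\Lambda^2=C\ell\log^2T,\qquad\eta^2=s\Lambda^2/N.
$$

For small $\varepsilon$, we have $q=o(\ell)$, and $\eta$ is at most a negative power of $T$. In particular $s\le1$. Also $\ell s\ge T^{1-b/2}/2$ and $\ell T/\kappa=T^{1+a-b+o(1)}$, so (S14) holds.

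**Gaussianization.** Take the adjacency matrix between the first $N$ parts and the last $N$ parts. Write $g_\eta$ for the density of $\mathcal N(\eta,1)$. Replace each one by a sample from $g_\eta$. Replace each zero by a sample from the density proportional to $(2g_0-g_\eta)_+$, obtained by rejection sampling.

The negative part of $2g_0-g_\eta$ is supported above $(\log2)/\eta$, so its mass is smaller than any power of $T$. Up to total variation $o(1)$, the rows of part $i$ therefore form a matrix

$$
G_i=\eta\,e_{z_i}u^\top+\text{standard Gaussian noise}\in\mathbb R^{q\times p}.
$$

Here $z_i$ is the clique vertex in part $i$, and $u$ indicates the $N$ clique vertices among the columns. The noises are independent across parts.

**The candidate warps.** Divide the windows into $N$ segments of length $2\ell$. On a segment, let $\chi$ be the tent function with value one at the midpoint and zero at both ends. For $z\in[q]$, put

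$$
\gamma_z(t)=2t+\lfloor(2\Delta+1)z\,\chi(t)\rfloor.
$$

Since $q=o(\ell)$, these functions have increments in $\{1,2,3\}$. Any choice of one per segment gives a path in $\mathcal S(\ell)$.

Draw the scalars $X_1,\dots,X_L$. On segment $i$, form the $2\ell\times q$ matrix $\Phi_i=(X_{\gamma_z(t)})_{t,z}=\sum_lX_lB_l$, where $B_l(t,z)=\mathbf 1\{\gamma_z(t)=l\}$.

Injectivity gives $\sum_lB_lB_l^\top=qI$. The $(z,z')$ entry of $\sum_lB_l^\top B_l$ counts coincidences of $\gamma_z$ and $\gamma_{z'}$. It equals $2\ell$ for $z=z'$, and is at most $2+2\ell/|z-z'|$ otherwise. Both sums thus have norm at most $\sigma^2=C\ell\log T$.

The Gaussian series inequality [19, Theorem 1.5] states that

$$
\mathbb P(\|\Phi_i\|_{\rm op}\ge\Lambda)\le(2\ell+q)e^{-\Lambda^2/(2\sigma^2)}.
$$

With a large enough constant in $\Lambda$, all $\Phi_i$ have norm at most $\Lambda$ with probability $1-o(1)$.

**The observations.** On this event, define the responses on segment $i$ by

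$$
Y^{(i)}=\Lambda^{-1}\Phi_iG_i+\big(I-\Lambda^{-2}\Phi_i\Phi_i^\top\big)^{1/2}G_i',
$$

with fresh standard Gaussian matrices $G_i'$. Given $X$ and the clique, the covariance of $Y$ is the identity. The mean of $Y_t$ is $X_{\gamma_{z_i}(t)}\,\eta u^\top/\Lambda$.

This is (S1) with $\Theta=\eta u^\top/\Lambda$ and $\|\Theta\|_F^2=s$, up to total variation $o(1)$. Recovery within $\Delta$ at the segment midpoints reveals every $z_i$. The other $N$ clique vertices are their common neighbors in the last $N$ parts, except with probability at most $Nq2^{-N}$. A recovery algorithm would thus find the clique with probability $2/3-o(1)$, contradicting the conjecture. $\square$

For $b<2a$, Theorem S4 runs in polynomial time whenever (S14) holds. Under the conjecture, the boundary $\kappa\approx\ell^2$ therefore has the optimal exponent in this range of $\ell$. The statistical boundary is $\kappa\approx\ell T$.

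## I. The Reach of the Results

Theorems S4, S7, and S9 are unconditional within the stated model. Theorem S9 rules out low-degree polynomial tests, which is evidence about general algorithms but not a proof of their failure. Theorem S10 covers all polynomial-time algorithms, assuming the partite planted clique conjecture.

The lower bounds are minimax statements, so particular maps or noise covariances can be easier. Theorems S7 and S10 use paths that skip steps. Theorem S9 also covers the non-skipping paths of [1], with noise correlated across the windows assigned to one step.

The algorithm estimates the generating path. It is not claimed to minimize the objective of [1] on arbitrary inputs. Temporally correlated student states, sharp constants, and the logarithmic factors between (S17) and Theorem S9 are not resolved here.
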